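# WHEN SOFT EXECUTION CAN BE CERTIFIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned finite-state executor can round its transition probabilities to a table, or propagate them and decode once at the end. The table has a finite certificate. We ask whether the soft rollout has one too. When the true operations generate a primitive permutation group, a finite certificate made of polynomial sign tests always exists exactly when the group is transitive on unordered pairs of states. For these groups we classify all rollouts that are correct at every length, without assuming a margin. We also show that accuracy tending to one on random long programs forces correctness on every program. For every other primitive group on at least ten states, correctness is undecidable for a fixed reference machine. Finally, among machines with at least one reversible operation, we characterize those for which finite-logit kernels can approach the true table while remaining correct.

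## 1 INTRODUCTION

A register holds a residue modulo five, and a program adds to it and multiplies it. A learner represents each operation by a stochastic matrix, multiplies these matrices, and reports the most probable residue. With finite logits, its memory of the initial value fades exponentially. Its answer can nevertheless stay right forever: under uniform noise, the true residue always keeps a small lead. Given the learned matrices, can we tell whether this happens?

Anonymous (2027) certify the *projected* executor, which replaces each row by its argmax. For soft rollout they give one two-state failure and a criterion for exact point masses, which finite logits cannot meet. Their terminal guarantee for projection needs target probabilities above one half. These results leave two questions: **which soft rollouts are correct, and when is accuracy alone enough?**

The answers depend on the group generated by the true operations. If it is transitive on unordered pairs, tracking the state uses every dimension of the probability simplex. We prove that the kernels of all programs computing the identity must then commute and be diagonalizable. This yields a normal form and a complete finite audit. For any other primitive group, at most half of the dimensions suffice to track the state. The others are free to run an unrelated computation whose outcome decides whether the rollout ever fails.

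The five-valued arithmetic of the PatchWorld benchmark falls on the certifiable side. An unstructured joint kernel for three PatchWorld keys already has an undecidable correctness problem.

## 2 The Object: Soft Rollouts and Their Decoding Cones

A *machine* has a state set $X$ of size $R\ge2$, a finite token set $\mathcal A$, and maps $\tau_a:X\to X$. Maps act on the right, so a program $w\in\mathcal A^*$ computes $\tau_w$ and sends $x$ to $xw$. A *soft executor* is a family $P=(P_a)$ of row-stochastic matrices on $X$, with products $P_w$. It is *positive* if all entries are positive, as they are under finite softmax logits.

A program $w$ is *decoded* if

$$P_w[x,xw]>P_w[x,y]\qquad\text{for all }x\in X,\ y\ne xw. \tag{1}$$

Quantifying over $x$ models trusted resets to every state. The executor is *correct* if every program is decoded. Let $\operatorname{acc}(L)$ be the probability that $xw$ is the unique maximizer of $P_w[x,\cdot]$, for uniform $x\in X$ and $w\in\mathcal A^L$.

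Unless stated otherwise, the $\tau_a$ are permutations generating a transitive group $G$. The group is *primitive* if it preserves no nontrivial partition of $X$. It is *2-homogeneous* if it is transitive on unordered pairs. A set is *semialgebraic* if membership is a Boolean combination of finitely many polynomial sign tests.

**Theorem 1 (Certification dichotomy).** *For a primitive group $G$ on $R$ states, the following are equivalent.*

1. *$G$ is 2-homogeneous.*
2. *For every machine with group $G$, the correct executors form a semialgebraic set.*
3. *For every machine with group $G$, $\operatorname{acc}(L)\to1$ implies that row-wise argmax recovers the true table.*

*If $R\ge10$, they are also equivalent to:*

4. *For every machine with group $G$, correctness of executors with real algebraic entries is decidable.*

**Centered coordinates.** Let $\mu$ be the uniform row vector and $J$ the matrix whose rows all equal $\mu$. Let $W$ be the space of zero-sum row vectors. We identify $\operatorname{End}(W)$ with the matrices whose row and column sums vanish; its unit is $I_W=I-J$. If $\Pi_g$ is the 0–1 matrix of $g$, then $\rho_g=\Pi_g-J$ represents $G$ on $W$. We abbreviate $\rho_{\tau_w}$ to $\rho_w$. This real representation is irreducible exactly when $G$ is 2-homogeneous (see Araújo et al., 2017).

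Define the closed convex cone

$$\mathcal K_g=\{M\in\operatorname{End}(W):M[x,xg]\ge M[x,y]\text{ for all }x,y\},$$

and let $\mathcal K_g^\circ$ require strict inequality for $y\ne xg$. A nonzero zero-sum row has a positive maximum, so

$$0\ne M\in\mathcal K_g\quad\Longrightarrow\quad\operatorname{tr}(\rho_g^{-1}M)=\sum_xM[x,xg]>0. \tag{2}$$

For doubly stochastic kernels, $M_w=P_w-J$ is multiplicative in $w$, and $w$ is decoded iff $M_w\in\mathcal K^\circ_{\tau_w}$.

## 3 What long-run accuracy identifies

For each $g\in G$, fix a program $t_g$ computing $g$, with $t_1$ empty.

**Definition 2 (Return audit).** An executor passes the audit if the following hold.

- **(A1)** Every $P_a$ is doubly stochastic and invertible.
- **(A2)** The operators $S_{g,a}=M_{t_g}M_aM_{t_{g\tau_a}}^{-1}$ on $W$ commute and are diagonalizable with positive eigenvalues.
- **(A3)** For all $g$, $M_{t_g}\in\mathcal K_g^\circ$ and $F_jM_{t_g}\in\mathcal K_g$ for every joint spectral projector $F_j$ of these operators.

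**Proposition 3 (Soundness).** *For any permutation machine, an executor that passes the audit is correct.*

*Proof.* Let $g=\tau_w$. By induction on length, $M_w=SM_{t_g}$, where $S$ is a product of operators from (A2). Hence $S=\sum_jd_jF_j$ with $d=\min_jd_j>0$, and

$$M_w=dM_{t_g}+\sum_j(d_j-d)F_jM_{t_g}\in\mathcal K_g^\circ.\qquad\square$$

Our principal result is the converse, under a hypothesis that asks much less than correctness.

**Theorem 4 (Rigidity of soft execution).** *If $G$ is 2-homogeneous, the following are equivalent.*

- *(a) $P$ is correct.*
- *(b) For every $n$ there is a program $z_n$ such that $uz_nv$ is decoded whenever $|u|,|v|\le n$.*
- *(c) $P$ passes the return audit.*

*In this case there are $C\in GL(W)$ and a decomposition $W=W_1\oplus\dots\oplus W_m$, permuted transitively by $G$, such that*

$$P_a=J+C^{-1}D_a\rho_aC, \tag{3}$$

*where each $D_a$ acts on each $W_i$ by a positive scalar.*

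**Why no margin is needed.** We rescale long products and take their limits. By (2), no nonzero limit of identity programs is nilpotent. This splits the limits of least rank into mutually annihilating classes, which $G$ permutes. Irreducibility then forces these classes to fill $W$. Section A.1 gives the proof.

**Corollary 5 (Finite certificates and an accuracy gap).** *Fix a machine with 2-homogeneous group.*

- *(a) Correctness is determined by a fixed finite list of sign tests of integer polynomials. It is decidable for real algebraic entries, and in polynomial time for rational entries.*
- *(b) If $P$ is incorrect, there is an $n$ such that, for every $L$,*

$$\sum_{j=0}^{2n}\bigl(1-\operatorname{acc}(L+j)\bigr)\ge\frac1{R(n+1)|\mathcal A|^{2n}}.$$

*In particular, $\operatorname{acc}(L)\to1$ implies that both the soft rollout and its projection are correct.*

*Proof.* The audit is a first-order condition over the reals with rational coefficients, so (a) follows from the Tarski–Seidenberg theorem.

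For (b), take an $n$ at which theorem 4(b) fails. Every $z\in\mathcal A^L$ has an undecoded extension $uzv$ with $|u|,|v|\le n$, and each extension arises from at most $n+1$ words $z$. Thus at least $|\mathcal A|^L/(n+1)$ programs with lengths in $[L,L+2n]$ fail from some start state. This gives the bound. Finally, a correct executor decodes single tokens, so its projection is the true table. □

**Corollary 6 (PatchWorld arithmetic).** *For the ten arithmetic tokens of PatchWorld, which generate the affine group of $\mathbb Z_5$, the audit is complete. The correct executors form a set of dimension at most 34 in the 200-dimensional space of kernels.*

*Proof.* The group is 2-transitive of order 20, and $m$ divides $\dim W=4$. If $m=4$, the translations preserve a real line and, having odd order, fix it pointwise. This is impossible in $W$. If $m=2$, the translations preserve both blocks, which are therefore the two Fourier planes.

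In either remaining case each $D_a$ is scalar on both planes, so (3) has $16+20$ parameters. Multiplying $C$ on the left by a positive scalar on each plane can be absorbed into the $D_a$. This removes two parameters. □

Two blocks do occur. The Fourier projectors $E_k[x,y]=\frac25\cos(2\pi k(x-y)/5)$, $k=1,2$, lie in $\mathcal K_1^\circ$ and are permuted by $G$. Hence $P_a=J+(d_{a1}E_1+d_{a2}E_2)\rho_a$ is correct for all small positive $d_{ak}$. Proposition 12 extends the audit to learned resets.

## 4 What makes a soft executor uncertifiable

### 4.1 Unused dimensions can compute

Let $U\subseteq W$ be $G$-invariant, with orthogonal projector $Q$ and rows $q_x=Q[x,\cdot]$. Say that $U$ *separates* if the $q_x$ are distinct. The *slack* $s(G)$ is the largest codimension in $W$ of a separating subspace. A *no-op* is a token with $\tau_a=\mathrm{id}$.

**Theorem 7 (Slack obstructs certification).** *Fix a machine with transitive group $G$.*

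- *(a) If $s(G)\ge2$, some positive executor decodes every program of length at least two, although every token has an incorrect projection.*
- *(b) If $s(G)\ge2$ and there is a no-op, the set of correct executors is not semialgebraic.*
- *(c) If $s(G)\ge5$ and there are five no-ops, correctness is undecidable for positive executors over a fixed real number field. Rational entries suffice if some separating subspace of codimension at least five has a rational projector.*

*Proof of theorem 1.* Corollary 5 shows that statement 1 implies the others.

Now let $G$ be primitive but not 2-homogeneous. Then $R\ge3$, and $W$ is an orthogonal sum of two nonzero invariant subspaces. Let $U$ be one of least dimension. The relation $q_x=q_y$ is invariant. It is not universal, because $\sum_xq_x=0$ and $Q\ne0$. By primitivity, $U$ separates.

The $q_x$ have equal length, so $\dim U\ge2$. Therefore $s(G)\ge\max\{2,(R-1)/2\}$, and the integer $s(G)$ is at least five when $R\ge10$. Apply theorem 7 to a generating set with five no-ops added. □

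**Corollary 8 (Product structure separates decidable from undecidable).** *Consider the arithmetic tokens on $K\ge3$ PatchWorld keys, with positive rational kernels. Correctness of a keywise executor is decidable in polynomial time. Correctness of an unstructured executor on $\mathbb Z_5^K$ is undecidable for each fixed $K$.*

*Proof.* A product distribution has a unique maximum at a point iff each factor has one at the corresponding coordinate. Corollary 5 therefore gives the first claim.

On two keys, the zero-sum functions $f_1(x_1)+f_2(x_2)$ form a rational separating subspace of codimension $24-8=16$. Tokens addressed to the third key are no-ops for these two keys. Apply theorem 7(c), and tensor the resulting kernels with the correct kernels $J+\frac12\rho_a$ on the remaining keys. □

### 4.2 Some machines require projection

We now allow arbitrary maps $\tau_a$. Call a program *balanced* if all nonempty fibres of its map have the same size. Programs made of permutations and resets are balanced, whereas squaring modulo five is not.

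**Theorem 9 (Existence of finite-logit executors).** *Suppose at least one token is a permutation.*

- *(a) If every program is balanced, then $P_a=(1-\varepsilon)\Pi_{\tau_a}+\varepsilon J$ is correct for all $0<\varepsilon<1$.*
- *(b) Otherwise, every correct positive executor has $P_a[x,xa]<1-R^{-3}$ for some $x,a$.*
- *(c) If $R\ge3$ and the tokens generate all maps on $X$, no positive executor is correct.*

In case (b), driving the one-step loss on every row sufficiently close to zero guarantees that a finite-logit rollout fails on some program, even though its projection is exact.

## 5 RELATED WORK

**Projection and verification.** Rodionov & Prokhorenkova (2025) verify learned algorithms through discrete transitions, and Papazov et al. (2026) extract deterministic transducers from softmax parameters. Our setting comes from Anonymous (2027). Their Proposition 13 exhibits one failing soft executor. Lemma 10 below shows that almost every executor of a permutation machine fails, and theorem 4 identifies all the exceptions for 2-homogeneous groups. Their Theorem 8 assumes confidence on short programs, whereas corollary 5 assumes only accuracy on long ones.

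**Linear state tracking.** Shikder et al. (2026) and Rochau (2026) use representation theory to study which groups linear recurrences can track. Rochau's characterization assumes a uniform positive margin, which positive stochastic kernels cannot have. Chung et al. (2026) show that an affine return map fixing the state representatives acts as the identity on their differences. Theorem 4 assumes neither a margin nor fixed representatives. It classifies the parameters of correct executors, including return maps with several decay rates.

**Probabilistic automata and matrix semigroups.** Threshold emptiness is undecidable for probabilistic automata (Nasu & Honda, 1969), even in small fixed dimension (Claus, 1981; Blondel & Canterini, 2003; Rote, 2024). We borrow the quadratic encoding of word pairs from these works, Rote's small correction term, and the mixing with $J$ that goes back to Turakainen (1969). The new step in theorem 7(c) fits the encoding into a prescribed machine, with no additional states and with all other decoding inequalities satisfied.

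Decidability results for related problems restrict the automaton being checked, for example to unitary or leaktight ones (Blondel et al., 2005; Fijalkow et al., 2015). Corollary 5 allows arbitrary kernels on the states of the reference machine. Minimal-rank idempotents are a standard tool for matrix semigroups (Radjavi, 1999), and the operators in (A2) are images of Schreier generators.

## 6 Limitations and Conclusion

Our executors use the true labeled states, start from every state, and run in exact arithmetic. The audit contains equalities, so trained kernels should be expected to pass only under a parameterization such as (3). We do not bound the length at which an incorrect executor first fails.

Theorem 1 leaves decidability open for the primitive groups of degree below ten that are not 2-homogeneous. Its undecidable instances use no-ops and, for some groups, irrational algebraic entries. Imprimitive groups are covered only through their slack.

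Within this scope, transitivity on pairs decides whether soft execution has a finite certificate. When it holds, a rollout whose accuracy tends to one is a noisy copy of the true machine in another basis.

## A COMPLETE PROOFS

Operators act on row vectors, so the image of a matrix is its row space.

### A.1 Rigidity

**Lemma 10 (Uniform stationarity).** *For any permutation machine, condition (b) of theorem 4 implies that every $P_a$ is doubly stochastic.*

*Proof.* Let $\mathcal S$ be the closure of $\{(P_w,\tau_w):w\in\mathcal A^*\}$, a compact monoid. Let $\zeta$ be a limit point of $(P_{z_n},\tau_{z_n})$. By (b) and continuity, every $(N,g)$ in the compact ideal $\mathcal I=\mathcal S\zeta\mathcal S$ satisfies

$$N[x,xg]\ge N[x,y]\qquad\text{for all }x,y. \tag{4}$$

Take an element of least matrix rank in $\mathcal I$. The closure of its powers contains an idempotent $(E,1)$, which also has least rank. By (4), $E$ has positive diagonal. An idempotent stochastic matrix with positive diagonal is block diagonal, with identical rows within each block (Doob, 1942). By (4) again, the common row of a block $B$ is the uniform distribution $\mu_B$.

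Fix $a$, and define a stochastic matrix on blocks by $T[B,B']=(\mu_BP_a)(B')$. Its powers describe the powers of $EP_aE$. Minimality of rank makes every limit point of $T^k$ nonsingular, so $|\det T|\ge1$. By Hadamard's inequality, $T$ is a permutation matrix. Thus $\mu_BP_a$ is supported on one block $B'$, and $B\mapsto B'$ is a bijection.

Applying (4) to $EP_a$ shows that $\mu_BP_a$ is maximal at every point of $Ba$. Hence $Ba\subseteq B'$. Both families of sets partition $X$, so $Ba=B'$ and $\mu_BP_a=\mu_{B'}$. Summing with weights $|B|/R$ gives $\mu P_a=\mu$. □

For a splitting $W=V\oplus V'$, we identify $\operatorname{End}(V)$ with the operators that vanish on $V'$ and have image in $V$.

**Lemma 11 (Graded cones).** *Suppose $\rho$ is irreducible. For $g\in G$, let $\Gamma_g\subseteq GL(V)$ be nonempty, and let $\mathcal C_g\subseteq\mathcal K_g\cap\operatorname{End}(V)$ be a nonzero closed convex cone. Suppose*

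$$\Gamma_g\Gamma_h\subseteq\Gamma_{gh},\qquad \Gamma_g\mathcal C_h\cup\mathcal C_g\Gamma_h\cup\mathcal C_g\mathcal C_h\subseteq\mathcal C_{gh}.$$

*Then $V=W$. Moreover, there are idempotents $E_1,\dots,E_m$ of equal rank, with $E_iE_j=0$ for $i\ne j$ and $\sum_iE_i=I_W$, such that $\mathcal C_1=\sum_i\mathbb R_{\ge0}E_i$.*

*Proof.* **Annihilation.** By (2), $\mathcal C_1$ has no nonzero nilpotent. For $A,B,N\in\mathcal C_1$, it follows that

$$AB=0\quad\Longrightarrow\quad BA=0\ \text{ and }\ ANB=0. \tag{5}$$

Indeed, $(BA)^2=0$, and then $(ANB)^2=AN(BA)NB=0$.

Let $r$ be the least rank of a nonzero element of $\mathcal C_1$, and let $\mathcal R$ be the set of its elements of rank $r$. Multiplication by $\Gamma_{g^{-1}}$ shows that nonzero elements of every $\mathcal C_g$ have rank at least $r$.

On $\mathcal R$, write $A\sim B$ if $AB\ne0$. This relation is reflexive and symmetric. If $A\sim B\sim B'$, then $AB$ has the same image as $B$, so $ABB'\ne0$. By (5), $AB'\ne0$. Thus $\sim$ is an equivalence relation.

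**Minimal elements are multiples of idempotents.** Let $A\in\mathcal R$. Since $A^2$ has rank $r$, there is a projector $E$ onto the image $U$ of $A$ along its kernel. The set $\mathcal D=\{B\in\mathcal C_1:B=EBE\}$ is a closed convex cone, contains $A$, and is closed under products. Its nonzero elements are invertible on $U$, so $|\det_U|$ is bounded away from zero on its unit sphere.

The elements of $\mathcal D$ with $|\det_U|=1$ therefore form a compact subsemigroup of $GL(U)$, hence a compact group. Its Haar mean $\bar B$ lies in $\mathcal D$ and has positive trace, so it is invertible on $U$. Since $B\bar B=\bar B$ for every group element $B$, the group is $\{E\}$. Consequently

$$E\in\mathcal R,\qquad A\in\mathbb R_{>0}E,\qquad E\mathcal C_1E=\mathbb R_{\ge0}E. \tag{6}$$

Choose one idempotent from each class. They annihilate one another, so there are finitely many, say $E_1,\dots,E_m$, and $mr\le\dim V$.

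**The group permutes the classes.** If $A\in\mathcal R$ and $N\in\Gamma_1$, then $AN\in\mathcal R$, and $AN\sim A$ because $A^2N\ne0$. For $A,B\in\mathcal R$, $\gamma,\delta\in\Gamma_g$, and $\gamma',\delta'\in\Gamma_{g^{-1}}$, this gives

$$\gamma'A\gamma\sim\delta'B\delta\iff A(\gamma\delta')B\ne0\iff A\sim B.$$

Thus $[A]\mapsto[\gamma'A\gamma]$ is a permutation of the classes depending only on $g$. These permutations compose as an action of $G$. Put $E=E_1$, let $U$ be its image, and let $H$ be the stabilizer of $[E]$. Then $[G:H]\le m$.

**The classes fill the space.** For $h\in H$, $\gamma\in\Gamma_h$, and $\gamma'\in\Gamma_{h^{-1}}$, we have $\gamma'E\gamma E\ne0$. Hence $E\mathcal C_hE\ne\{0\}$. Its nonzero elements are invertible on $U$. Multiplying by a fixed nonzero element of $E\mathcal C_{h^{-1}}E$ and using (6) shows that $E\mathcal C_hE$ is a single ray.

Let $\theta_h$ be the element of this ray with $|\det_U|=1$. Uniqueness gives $\theta_h\theta_k=\theta_{hk}$. The operator

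$$T=\sum_{h\in H}\rho_h^{-1}\theta_h$$

has positive trace by (2), has rank at most $r$, and satisfies $\rho_hT=T\theta_h$. Its kernel is therefore a proper $H$-invariant subspace of $W$ of codimension at most $r$. This kernel has at most $[G:H]$ translates under $G$. Their intersection is a proper invariant subspace, hence zero. We obtain

$$\dim W\le[G:H]\,r\le mr\le\dim V\le\dim W.$$

Thus $V=W$ and $\sum_iE_i=I_W$. Finally, each $A\in\mathcal C_1$ equals $\sum_{i,j}E_iAE_j$. The terms with $i\ne j$ vanish by (5), and the others are nonnegative multiples of $E_i$ by (6). □

*Proof of theorem 4.* Clearly (a) implies (b), and proposition 3 shows that (c) implies (a). Assume (b). By lemma 10 we may work with $M_w=P_w-J$.

**Constructing the cones.** No $M_w$ vanishes, because $wz_n$ is decoded for large $n$. Choose $z$ so that $M_z$ has least rank, taking $z$ empty if all $M_w$ are invertible. Replacing $z$ by a power, assume $\tau_z=1$. Since $M_z^2$ has the same rank, the image $V$ and kernel $V'$ of $M_z$ split $W$. Minimality also gives

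$$\Gamma_g:=\{M_{zwz}:\tau_w=g\}\subseteq GL(V).$$

Pass to a subsequence on which $\tau_{z_n}=g_0$ is constant and $M_{zz_nz}/\|M_{zz_nz}\|$ converges to some $Z\ne0$. Let $\mathcal C_g$ be the closed convex cone generated by

$$\{\gamma Z\gamma':\gamma\in\Gamma_h,\ \gamma'\in\Gamma_k,\ hg_0k=g\}.$$

This cone is nonzero, and (b) places it in $\mathcal K_g$. The inclusions of lemma 11 that involve $\Gamma$ are immediate. Each $\mathcal C_h$ lies in the closed convex cone generated by $\Gamma_h$, so $\mathcal C_g\mathcal C_h\subseteq\mathcal C_{gh}$ as well. The lemma applies.

**The audit.** Since $V=W$, every $M_w$ is invertible and $z$ is empty. This proves (A1). Since $I_W\in\mathcal C_1$, we have $M_w\in\mathcal C_{\tau_w}$ for every $w$.

Let $\Lambda_g$ be the set of invertible elements of $\mathcal C_g$. Then $\Lambda_1=\sum_i\mathbb R_{>0}E_i$ is a group. For $B\in\Lambda_g$ and $B'\in\Lambda_{g^{-1}}$, we have $B^{-1}=B'(BB')^{-1}\in\Lambda_{g^{-1}}$. Hence $\Lambda_g=\Lambda_1M_{t_g}$ and $S_{g,a}\in\Lambda_1$. This proves (A2).

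Each $F_j$ is a sum of some of the $E_i$, so $F_jM_{t_g}\in\mathcal C_g\subseteq\mathcal K_g$. By (b), some decoded program $w$ computes $g$. Write $M_w=\sum_id_iE_iM_{t_g}$ and $d=\max_id_i>0$. Then

$$dM_{t_g}=M_w+\sum_i(d-d_i)E_iM_{t_g}\in\mathcal K_g^\circ,$$

which completes (A3).

**The normal form.** For $B\in\Lambda_g$, the idempotent $B^{-1}E_iB$ lies in $\mathcal C_1$ and has the rank of $E_i$, so it equals some $E_j$. Thus $B$ permutes the images $U_i$ of the $E_i$. Fix a basis of each $U_i$. Exactly one element $\sigma_g$ of $\Lambda_g=\Lambda_1M_{t_g}$ has determinant $\pm1$ on each of its $m$ blocks. By uniqueness, $\sigma$ is a representation of $G$.

The operator $C=\sum_g\rho_g^{-1}\sigma_g$ is nonzero by (2) and satisfies $\rho_gC=C\sigma_g$. Its kernel is invariant, so $C$ is invertible. Write $M_a=\Delta_a\sigma_{\tau_a}$ with $\Delta_a\in\Lambda_1$. Then (3) holds with $D_a=C\Delta_aC^{-1}$ and $W_i=U_iC^{-1}$. The group permutes the $W_i$, and does so transitively because $\rho$ is irreducible. □

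**Proposition 12 (Learned resets).** *Add reset tokens to a machine with 2-homogeneous group. An executor is correct iff its permutation kernels pass the audit and the following holds. For each reset $a$ to a state $y$, each row $p$ of $P_a$, and all $g,j$, the vector $(p-\mu)M_{t_g}$ has its unique maximum at $yg$, and $(p-\mu)F_jM_{t_g}$ has a maximum at $yg$.*

*Proof.* Rows of $P_{uav}$ are convex combinations of rows of $P_{av}$, all of which have the same target. Besides reset-free programs, it therefore suffices to check $av$ with $v$ reset-free. Here $pP_v=\mu+(p-\mu)M_v$. Sufficiency follows from the expansion in proposition 3. For necessity, take $v=t_g$ for the strict condition. For the weak condition, recall that $F_jM_{t_g}$ lies in the closed convex cone generated by the $M_v$ with $\tau_v=g$. □

### A.2 Slack

Let $U$ be separating, of codimension $s$. Let $U^\perp$ be its orthogonal complement in $W$, and put $Q'=I_W-Q$. Transitivity gives the $q_x$ equal length, so for $x\ne y$,

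$$c_{xy}:=Q[x,x]-Q[x,y]=\tfrac12\|q_x-q_y\|^2\in(0,1].$$

Thus $\rho_gQ=Q\rho_g\in\mathcal K_g^\circ$.

It suffices to construct operators $M_a\in\operatorname{End}(W)$. For small rational $\lambda>0$, the kernels $P_a=J+\lambda M_a$ are positive and satisfy $P_w=J+\lambda^{|w|}M_w$. They decode $w$ iff $M_w\in\mathcal K^\circ_{\tau_w}$.

*Proof of theorem 7(a).* Since $s\ge2$, there is $N=Q'NQ'\ne0$ with $N^2=0$. Put $M_a=\rho_aQ+t_aN$. Then $M_w=\rho_wQ$ for $|w|\ge2$. By (2), one of $\pm N$ lies outside $\mathcal K_{\tau_a}$. For large $t_a$ of that sign, some row of $M_a$ strictly prefers a wrong successor. □

*Proof of theorem 7(b).* Give one no-op the operator $Q+\nu Q'+tN$, where $0<\nu<1$ and $t>0$. Give every other token $\rho_aQ$. Programs containing another token are decoded. The $j$th power of the no-op is $Q+\nu^jQ'+j\nu^{j-1}tN$.

Since $\operatorname{tr}N=0$, (2) gives a pair with $k_{xy}:=N[x,y]-N[x,x]>0$. Correctness is equivalent to

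$$t<t_{j,x,y}(\nu):=\frac{c_{xy}+\nu^j(1-c_{xy})}{j\nu^{j-1}k_{xy}}$$

for all $j\ge1$ and all such pairs. As $j\to\infty$, these functions tend to infinity locally uniformly on $(0,1)$. Their infimum $t^*$ is thus locally a minimum of finitely many of them.

If correctness were semialgebraic, then $t^*$ would be semialgebraic (quantify over $\lambda$), and hence analytic on some interval $(\nu_0,1)$. By the identity theorem it would equal a single $t_{j,x,y}$ on that interval. Its limit at $1$ would be $1/(jk_{xy})$. This contradicts $t^*\le t_{j+1,x,y}$, whose right side tends to $1/((j+1)k_{xy})$. □

*Proof of theorem 7(c).* We use the following undecidable form of Post's correspondence problem (Neary, 2015; see Rote, 2024, section 2.8, for this form and a correction). Given five pairs $(\alpha_i,\beta_i)$, $0\le i\le4$, of nonempty words over $\{1,2\}$, decide whether

$$\alpha_{i_k}\cdots\alpha_{i_1}\alpha_0=\beta_{i_k}\cdots\beta_{i_1}\beta_0 \tag{7}$$

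for some $k\ge0$ and $i_1,\dots,i_k\in\{1,2,3,4\}$.

The conditions defining a separating projector of given rank are semialgebraic over $\mathbb Q$. We may therefore take $Q$ algebraic. All choices below are made in the real field generated by its entries.

**Embedding affine maps.** Every $q_x$ is nonzero, so there is $\xi\in U$ with all coordinates nonzero. Put $b_x=Q'[x,\cdot]/\xi(x)\in U^\perp$. For an affine map $\phi(b)=bN+b'$ of $U^\perp$, where $N=Q'NQ'$, define

$$M(\phi)=Q+N+\xi^{\mathsf T}b'.$$

Its row $x$ is $q_x+\xi(x)\phi(b_x)$. Direct multiplication gives $M(\phi)M(\psi)=M(\psi\circ\phi)$ and $M(\phi)Q=Q$.

Give the five no-ops the operators $M(\phi_0),\dots,M(\phi_4)$, specified below, and give every other token $\rho_aQ$. For a word $v$ in the five no-ops, let $\phi_v$ be the composite in execution order. If $w$ contains another token, and $v$ is the suffix after the last such token, then $M_w=\rho_w(Q+\xi^{\mathsf T}\phi_v(0))$. Define affine functions

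$$f_{xy}(b)=1+\frac{\xi(x)\bigl(b(x)-b(y)\bigr)}{c_{xy}}.$$

The executor is correct exactly when

$$f_{xy}(\phi_v(b))>0\quad\text{for all nonempty }v,\ \text{all }x\ne y,\ \text{and }b\in\{0,b_x\}. \tag{8}$$

**Isolating one inequality.** The inequalities $f_{xy}\ge0$ define a proper polyhedron in $U^\perp$ with $0$ in its interior. Choose $b^*$ in the relative interior of a facet. Each $f_{xy}$ vanishing at $b^*$ vanishes on that facet and equals one at $0$. These functions therefore coincide; call them $f$. All the others are positive on a neighborhood $\Omega$ of $b^*$.

Let $B$ consist of $0$ and those $b_x$ for which some $f_{xy}$ equals $f$. Since $f_{xy}(b_x)=1/c_{xy}$, we have $f>0$ on $B$.

Complete $f$ to affine coordinates $f,\ell_1,\dots,\ell_{s-1}$ vanishing at $b^*$, and set

$$Y(b)=\begin{pmatrix}1&\epsilon\ell_1&\epsilon\ell_2\\ \epsilon\ell_1&f/2+\epsilon(\ell_3+\ell_4)&\epsilon\ell_3\\ \epsilon\ell_2&\epsilon\ell_3&f/2+\epsilon(\ell_3-\ell_4)\end{pmatrix}.$$

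Fix a rational $\epsilon>0$ so small that $Y(b)$ is positive definite for all $b\in B$. The five free entries of $Y$, together with any $\ell_j$ for $j\ge5$, are affine coordinates centered at $b^*$. Also $f=eYe^{\mathsf T}$ for $e=(0,1,-1)$.

**Encoding the instance.** For rational $0<\kappa<1/5$, write $[d_1\cdots d_n]=\sum_jd_j\kappa^j$ and

$$T(\alpha,\beta)=\begin{pmatrix}1&0&0\\ {[\alpha]}&\kappa^{|\alpha|}&0\\ {[\beta]}&0&\kappa^{|\beta|}\end{pmatrix}.$$

Then $T(\alpha',\beta')T(\alpha,\beta)=T(\alpha'\alpha,\beta'\beta)$. Put $T_i=T(\alpha_i,\beta_i)$.

For $1\le i\le4$, let $\phi_i$ send $Y$ to $T_iYT_i^{\mathsf T}$. Let $\phi_0$ be constant, with value $T_0Y_0T_0^{\mathsf T}$, where $Y_0=\operatorname{diag}(1,-\kappa^2/4,0)$. All five maps send the remaining coordinates to zero.

For nonempty $\alpha,\beta$, the last two rows of $T(\alpha,\beta)$ have entries in $[0,3\kappa]$. The coordinates of every point $\phi_v(b)$ in (8) are therefore $O(\kappa)$, uniformly in $v$ and in the instance. Fix $\kappa$ so small that all these points lie in $\Omega$. It remains to test $f(\phi_v(b))>0$ for $b\in B$.

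If $v$ omits token $0$, positive definiteness is preserved and the test succeeds. Otherwise $v$ ends in $0i_1\cdots i_k$ with all $i_j\ne0$. Writing $\alpha,\beta$ for the two sides of (7), we get

$$f(\phi_v(b))=([\alpha]-[\beta])^2-\tfrac14\kappa^{2|\alpha|+2}.$$

This is negative if $\alpha=\beta$. If $\alpha\ne\beta$, pad both words with zeros. They first differ at a position $j\le|\alpha|+1$, and

$$\bigl|[\alpha]-[\beta]\bigr|\ge\kappa^j\Bigl(1-\frac{2\kappa}{1-\kappa}\Bigr)>\frac{\kappa^j}2.$$

The value is then positive. Hence the executor is correct iff (7) has no solution. No ties occur, so the conclusion holds under any tie rule. □

### A.3 Nonreversible operations

*Proof of theorem 9.* **(a)** Row $x$ of $P_w$ is $(1-\varepsilon)^{|w|}\delta_{xw}$ plus a nonnegative combination of the vectors $\mu\Pi_{\tau_v}$, where $v$ ranges over suffixes of $w$. By balance, each such vector is uniform on $Xv$, and $Xv$ contains $xw$. Thus $xw$ is the unique maximizer.

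For (b) and (c), let $P$ be positive and correct. Some nonempty program $e$ computes the identity. By positivity, $P_e^n$ converges to a matrix with identical rows. The common row is maximal at every state, so the limit is $J$. Taking limits in (1) for $e^nw$ shows that

$$\mu P_w\text{ is constant on }Xw\qquad\text{for every }w. \tag{9}$$

**(b)** Put $N_w=\Pi_{\tau_w}\Pi_{\tau_w}^{\mathsf T}$. Its row sums are the fibre sizes, so balance is a linear condition on $N_w$. These matrices are symmetric with constant diagonal, and $N_{aw}=\Pi_{\tau_a}N_w\Pi_{\tau_a}^{\mathsf T}$. The spans of $\{N_w:|w|\le L\}$ therefore increase strictly until they stabilize, which happens by $L=\binom R2$. Some unbalanced $w$ has at most this length.

Two coordinates of $\mu\Pi_{\tau_w}$ in $Xw$ differ by at least $1/R$. If $P_a[x,xa]\ge1-\varepsilon$ for all $x,a$, then (9) and a union bound along the true path give

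$$\frac1R\le\|\mu P_w-\mu\Pi_{\tau_w}\|_1\le2\varepsilon|w|\le\varepsilon R(R-1).$$

This fails for $\varepsilon=R^{-3}$.

**(c)** Name three states $0,1,2$. For nonempty $S\subseteq X$, let $L_S$ be the span of $\{\mu P_w:Xw\supseteq S\}$. By (9),

$$p\in L_S\quad\Longrightarrow\quad pP_v\text{ is constant on }Sv\text{ for every }v. \tag{10}$$

If $S\subsetneq S'$, then $L_{S'}\subsetneq L_S$. To see strictness, take $w$ with image $S$, and take $v$ sending $S$ to $0$ and all other states to $1$. The program $wv$ is constant, so $\mu P_wP_v$ has its unique maximum at $0$. By (10), $\mu P_w\notin L_{S'}$.

Since $\mu\in L_X$, it follows that $\dim L_S\ge R-|S|+1$. By (10) with $v$ empty, $L_{\{x,y\}}$ is therefore the whole hyperplane $p(x)=p(y)$.

Now take $v$ sending $0,1$ to $0$ and fixing $2$. By (10), the functional $p\mapsto(pP_v)(0)-(pP_v)(2)$ vanishes on $L_{\{0,2\}}+L_{\{1,2\}}=\mathbb R^X$. Correctness requires it to be positive at $\delta_0$, a contradiction. □
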